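\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic,thmtools,thm-restate,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\mR{\mathcal{R}}
\def\mS{\mathcal{S}}
\def\fl{\mathcal{F}_{\lambda}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mypara}[1]{{\smallskip\noindent\bf #1}\hspace{0.1in}}

\title{Personalized Federated Learning with Optimal Client Selection\\
for Soft and Hard Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention-based personalized federated learning couples $n$ client models
through weights that change with the models. For \textsc{FedACS}, Chen, Li and
Shen bound the number of rounds needed to reach an $\epsilon$-stationary point
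by $\mathcal O(\epsilon^{-4})$, assuming bounded gradients. Gradient descent
needs $\mathcal O(\epsilon^{-2})$ rounds, but selects all $n$ clients in each.
We propose \textsc{FedAME}, which combines \underline{A}ttention with
\underline{M}essage \underline{E}xtrapolation. For every smooth attention
function it needs $\mathcal O(\epsilon^{-2})$ rounds, selects at most $4\sqrt n$
clients per round on average, and requires no gradient bound. The method also
covers sharp and discontinuous attention. Attention of sharpness $\kappa\ge1$
costs $\Theta(\min\{\sqrt{n\kappa},n\}\epsilon^{-2})$ selections in total. A hard
choice of collaborators, required to be optimal up to $\delta$, adds
$\Theta(n/\delta)$ selections, up to the cap $n\epsilon^{-2}$. The lower bounds
match up to universal constants. They hold for randomized methods with
unrestricted messages and superpolynomial local computation.
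\end{abstract}

\section{Introduction}

In federated learning, a server coordinates clients that keep their data to
themselves \cite{mcmahan}. Contacting a client is expensive, so the server
usually selects only a few clients in each round. When the data differ across
clients, personalized federated learning (PFL) trains one model per client and
lets related clients influence one another.

Attention is one way to decide which clients are related. \textsc{FedAMP}, due
to Huang et al.\ \cite{huang}, derives the weight of a pair of clients from the
distance between their current models. \textsc{FedACS}, due to Chen, Li and Shen
\cite{chen}, uses cosine similarity and discards the pairs below a quantile. For
nonconvex losses, both papers bound the squared gradient norm by
$\mathcal O(1/\sqrt K)$ after $K$ rounds. Both analyses assume bounded
gradients, a smooth regularizer, and an update of every client in every round.
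In particular, they do not cover the discontinuous quantile rule.

The exponent is easy to improve. Gradient descent on the same objective needs
$\mathcal O(L\Delta/\epsilon^2)$ rounds, where $L$ is the smoothness constant
and $\Delta$ the initial gap. This amounts to $\mathcal O(nL\Delta/\epsilon^2)$
client selections, the best earlier bound we know for nonlinear attention.
Randomized block coordinate descent gives the same total, because sampling fewer
clients lengthens the run in proportion.

\begin{table}[h]
\caption{Cost of reaching accuracy $\epsilon$, with $K_\epsilon=L\Delta/\epsilon^2$
large. The sharpness $\kappa$ and the tolerance $\delta$ are defined in
Section~\ref{sec:conv}.}
\centering
\begin{tabular}{ll|cc}
\toprule
Method & Attention & Rounds & Total selections\\
\midrule
\textsc{FedAMP}, \textsc{FedACS} & smooth & $\mathcal O(\epsilon^{-4})$ & $\mathcal O(n\epsilon^{-4})$\\
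Gradient descent & smooth & $\mathcal O(K_\epsilon)$ & $\mathcal O(nK_\epsilon)$\\
\midrule
\textsc{FedAME} & smooth & $\mathcal O(K_\epsilon)$ & $\Theta(\sqrt n\,K_\epsilon)$\\
\textsc{FedAME} & sharpness $\kappa\ge1$ & $\mathcal O(K_\epsilon)$ & $\Theta(\min\{\sqrt{n\kappa},n\}K_\epsilon)$\\
\textsc{FedAME} & hard, $\kappa=\Theta(1)$ & $\mathcal O(K_\epsilon)$ & $\Theta(\min\{\sqrt n\,K_\epsilon+n\Delta/\delta,\ nK_\epsilon\})$\\
\bottomrule
\end{tabular}
\label{tab:intro}
\end{table}

This paper determines how many selections are needed (Table~\ref{tab:intro}).
Theorem~\ref{thm:upper} improves on gradient descent by a factor $\sqrt n$ in
selections, with the same order of rounds and local gradient evaluations. It
also removes the gradient bound of \cite{chen}, replaces their $\liminf$ by an
almost sure limit, and covers a quantile rule. Theorem~\ref{thm:lower} shows
that its selection cost is optimal. Thus the sharpness of the attention does not
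affect our round bound, but it determines how many clients must take part.

\section{Personalized Federated Learning}

\subsection{Formulation}

There are $n\ge2$ clients. Client $i$ has a loss $F_i:\R^d\to\R$ and a model
$w_i$. We write $W=[w_1,\dots,w_n]$ and use the Frobenius norm. The objective of
\cite{huang,chen} is
\begin{equation}\label{eq:obj}
\fl(W)=\sum_{i=1}^nF_i(w_i)+\lambda\mR(W),\qquad
\mR(W)=\sum_{i,j=1}^n A(\|w_i-w_j\|^2).
\end{equation}
The attention weight of a pair is $A'(\|w_i-w_j\|^2)$. For example,
\textsc{FedAMP} takes $A(t)=1-e^{-t/\sigma}$. Chen et al.\ also consider
\begin{equation}\label{eq:weighted}
\mR(W)=\sum_{i,j=1}^n s_{ij}\|w_i-w_j\|^2 .
\end{equation}
Suppose the two terms of $\fl$ have $L$-Lipschitz gradients, with norms at most
$B$ along the iterates.\footnote{The proof in \cite{chen} uses the modulus $L$
for $\lambda\nabla\mR$. If $L$ denotes the modulus of $\nabla\mR$ instead,
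replace it by $\max\{1,\lambda\}L$ throughout.} Theorem~1 of \cite{chen} then
states that
\begin{equation}\label{eq:old}
\min_{0\le k\le K}\|\nabla\fl(W^k)\|^2\le
\frac{6(\Delta+16LB^2)}{\sqrt K}+\mathcal O\Big(\frac1K\Big).
\end{equation}

To include the choice of collaborators, we study the more general objective
\begin{equation}\label{eq:general}
\fl(W)=\min_{S\in\mS}\fl(W;S),\qquad
\fl(W;S)=\sum_{i=1}^nF_i(w_i)+\sum_{i<j}\rho^S_{ij}(w_i,w_j).
\end{equation}
Here $\mS$ is a set of collaboration patterns, and the minimum is attained. The
pair potentials $\rho^S_{ij}$ are known to everyone and absorb $\lambda$. We put
$\rho^S_{ji}(y,x)=\rho^S_{ij}(x,y)$. The attention is \emph{soft} if $\mS$ has
one element, as in \eqref{eq:obj}, and \emph{hard} otherwise.

\subsection{The proposed method: \textsc{FedAME}}

Call $g^S_{ij}(W)=\nabla_{w_i}\rho^S_{ij}(w_i,w_j)$ the \emph{message} from $j$
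to $i$. Client $i$ keeps an estimate $\hat g_{ij}$ of each incoming message. Its
update in round $k$ is an attention step followed by a local step:
\begin{equation}\label{eq:step}
u_i^k=w_i^{k-1}-\beta\sum_{j\ne i}\hat g_{ij}^{k-1},\qquad
w_i^k=u_i^k-\beta\nabla F_i(w_i^{k-1}).
\end{equation}

In an \emph{ordinary} round the pattern $S=S^{k-1}$ is kept, and each client $j$
is selected independently with probability $p$. A selected client posts
$(w_j^{k-1},w_j^k)$ on the server. The estimates become
\begin{equation}\label{eq:est}
\hat g_{ij}^k=
\begin{cases}
g^S_{ij}(W^{k-1})+\frac1p\big(g^S_{ij}(W^k)-g^S_{ij}(W^{k-1})\big)
 &\text{if $j$ is selected},\\
\hat g_{ij}^{k-1}&\text{otherwise}.
\end{cases}
\end{equation}
The factor $1/p$ makes the errors due to different senders uncorrelated. With
probability $q$ the round is instead \emph{full}: all clients are selected and
the pattern is recomputed. Soft attention uses $q=0$.

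\begin{algorithm}[t]
\caption{\textsc{FedAME}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $W^0$, step size $\beta$, probabilities $p$ and $q$, horizon $K$
\STATE All clients post $w_i^0$. Set $S^0\in\argmin_S\fl(W^0;S)$ and $\hat g^0_{ij}=g^{S^0}_{ij}(W^0)$
\STATE Draw $\hat k$ uniformly from $\{0,\dots,K-1\}$
\FOR{round $k=1,\dots,\hat k$}
\STATE Define $W^k$ by \eqref{eq:step}. A client may postpone this computation until it is selected
\STATE With probability $q$: all clients post $w_i^k$; set $S^k\in\argmin_S\fl(W^k;S)$ and $\hat g^k_{ij}=g^{S^k}_{ij}(W^k)$
\STATE Otherwise: set $S^k=S^{k-1}$, select each client with probability $p$, and apply \eqref{eq:est}
\ENDFOR
\STATE \textbf{Output}: $W^{\hat k}$, after one last selection of every client
\end{algorithmic}
\end{algorithm}

Client $i$ can evaluate \eqref{eq:step} and \eqref{eq:est} from its own models
and the posted data. It may therefore stay offline until it is selected, and then
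download the posts and carry out the steps it missed. Alternatively, the server
can evaluate \eqref{eq:est} during this catch-up. That version exchanges one
vector each way per missed round, as a round of \textsc{FedACS} does, and shows
the client only aggregated messages. In both versions a client computes one
gradient per round in total. The saving is in the number of times it must be
contacted.

\subsection{Relation to \textsc{FedACS} and other methods}

\textsc{FedACS} evaluates the regularizer gradient at $W^{k-1}$ and the loss
gradient at $U^k$. This mismatch creates a bias at a constant step size. Update
\eqref{eq:step} evaluates both at $W^{k-1}$, so for soft attention and $p=1$ it
is gradient descent. Alternating between models and weights, as in our full
rounds, is the classical half-quadratic idea \cite{geman}.

Among PFL methods with client sampling, \textsc{FedU} \cite{fedu} treats
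\eqref{eq:weighted} with fixed weights and has an $\mathcal O(\epsilon^{-4})$
nonconvex bound. \textsc{Karula} \cite{karula} attains the rate
$\mathcal O(1/K)$ under fixed pairwise constraints. Its step size shrinks
quadratically with the number of participants, so sampling does not reduce the
total selections in its bound.

For one shared model, variance reduction saves a factor $\sqrt n$
\cite{spider,page}. Peng et al.\ \cite{peng} recently proved this optimal for
gradient calls under individual smoothness. Applied to the stacked variable $W$,
these methods give no saving: the components $nF_i(w_i)$ have mean-square
smoothness $\sqrt nL$, which leads back to $nL\Delta/\epsilon^2$. An exception is
the uniform quadratic regularizer. It reduces to a finite sum of Moreau envelopes
\cite{hzk}, so for large $\lambda$ the $\sqrt n$ upper bound follows from
\cite{page} with local proximal steps. This reduction does not apply to
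nonlinear attention.

Rule \eqref{eq:est} is the gradient estimator of DASHA-PP \cite{dasha} with
momentum $p$. We apply it to pairwise messages, and combine it with postponed
local steps. Sampling pairwise forces is familiar from random batch methods
\cite{rbm}. A dependence on the geometric mean of upper and lower curvature,
which we obtain below, appears for finite sums in \cite{natasha}.

\subsection{Convergence analysis of \textsc{FedAME}}\label{sec:conv}

\mypara{Definition 1.} $W$ is an $(\epsilon,\delta)$-first-order stationary point
(FOSP) if some $S\in\mS$ satisfies $\|\nabla\fl(W;S)\|\le\epsilon$ and
$\fl(W;S)-\fl(W)\le\delta$. For soft attention this just says
$\|\nabla\fl(W)\|\le\epsilon$, and we call $W$ an $\epsilon$-FOSP as in
\cite{chen}.

\mypara{Assumption 1.} Each $\nabla F_i$ is $L$-Lipschitz, and
$\fl(W^0)-\inf\fl\le\Delta$.

\mypara{Assumption 2.} For every $S$, each $\nabla\rho^S_{ij}$ is
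$\ell$-Lipschitz on $\R^{2d}$. Moreover, there are $a_{ij}=a_{ji}\ge0$ with
$\sum_{j\ne i}a_{ij}\le2L$ such that $\rho^S_{ij}(z)-\frac{a_{ij}}2\|z\|^2$ is
concave.

\smallskip
Only the positive curvature of the regularizer is tied to $L$, and $\ell>0$ is
arbitrary. We call $\kappa=n\ell/L$ the \emph{sharpness}, and define
\begin{equation}\label{eq:mu}
\mu=\min\big\{\ell\sqrt n,\ \sqrt{\ell L},\ L\big\}
   =L\min\big\{\kappa/\sqrt n,\ \sqrt{\kappa/n},\ 1\big\}.
\end{equation}
Assumption~2 holds in the following cases (see Appendix~\ref{app:ex}).
\begin{enumerate}
\item[(E1)] Problem \eqref{eq:obj}, for any $A$ such that $\lambda\nabla\mR$ is
$L$-Lipschitz. Here $\ell=2L/(n-1)$, so $\kappa\le4$ and $\mu\le2L/\sqrt n$.
\item[(E2)] Regularizer \eqref{eq:weighted} with fixed $s_{ij}\ge0$, under the
same condition. Here $\ell=4\lambda\max_{i\ne j}(s_{ij}+s_{ji})$.
\item[(E3)] Problem \eqref{eq:obj} with $A$ concave and
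$0\le A'\le L/(4\lambda n)$, for any finite $\ell$. The weight may fall to zero
over an arbitrarily short range of distances.
\item[(E4)] A quantile rule with cosine weights. Fix $\omega>0$ and let
\[
c(x,y)=\frac{\ip xy}{\sqrt{(\omega^2+\|x\|^2)(\omega^2+\|y\|^2)}} .
\]
Let $\mS$ consist of all sets of $M$ pairs. Put
$\rho^S_{ij}=-\frac{\lambda}{2n}\max\{c,0\}^2$ for $\{i,j\}\in S$, and
$\rho^S_{ij}=0$ otherwise. An optimal $S$ keeps the $M$ most similar pairs. Here
$\kappa\le1$ once $L$ exceeds a universal multiple of $\lambda/\omega^2$.
\end{enumerate}

In the main result we use the convention $1/0=\infty$.

\begin{restatable}{theorem}{upperthm}\label{thm:upper}
Let Assumptions 1 and 2 hold. Set $\beta=1/(6L)$ and $p=\min\{1,2\mu/L\}$. For
every $q\in[0,1]$, the iterates of Algorithm~\ref{alg}, continued indefinitely,
satisfy
\[
\sum_{k=0}^\infty\E\|\nabla\fl(W^k;S^k)\|^2\le12L\Delta,\qquad
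q\sum_{k=0}^\infty\E\big[\fl(W^k;S^k)-\fl(W^k)\big]\le(1-q)\Delta .
\]
In particular, $\nabla\fl(W^k;S^k)\to0$ almost surely. With
$K=\lceil96L\Delta/\epsilon^2\rceil$, the following hold.
\begin{enumerate}
\item[(a)] For soft attention and $q=0$, the output is an $\epsilon$-FOSP with
probability at least $3/4$. Each client is selected
$\mathcal O(1+\mu\Delta/\epsilon^2)$ times in expectation.
\item[(b)] For any $\mS$, any $\delta\ge0$ and $q=\min\{1,8\Delta/(\delta K)\}$,
the output is an $(\epsilon,\delta)$-FOSP with probability at least $3/4$. Each
client is selected
$\mathcal O\big(1+\Delta\min\{\mu/\epsilon^2+1/\delta,\ L/\epsilon^2\}\big)$
times in expectation.
\end{enumerate}
\end{restatable}

\mypara{Remark.} For problem \eqref{eq:obj} under the smoothness hypotheses of
\cite{chen}, Theorem~\ref{thm:upper} replaces \eqref{eq:old} by
\[
\E\min_{0\le k<K}\|\nabla\fl(W^k)\|^2\le\frac{12L\Delta}{K}.
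\]
The constant $B$ has disappeared, and a round selects $pn\le4\sqrt n$ clients on
average. For the quantile rule (E4), $\mathcal O(\sqrt n)$ clients per round
suffice when $\delta\ge\sqrt n\,\epsilon^2/L$.

\section{Lower Bounds}

\subsection{Setting}

A \emph{protocol} knows the regularizer, $W^0$ and all parameters. It learns the
losses through queries $(i,w)$, which return $F_i(w)$ and $\nabla F_i(w)$. Each
query, and the output, may be any measurable function of a random seed and all
earlier answers. A \emph{selection} of client $i$ is a maximal run of consecutive
queries to $i$.

This model contains every first-order federated method in which the server
decides whom to contact. Clients of the same round are served one after another.
Offline work is postponed to the client's next selection, at the cost of one
final selection per client. There is no restriction on message size, and no span
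condition.

\subsection{Results for soft and hard attention}

\begin{restatable}{theorem}{lowerthm}\label{thm:lower}
There is a universal $c>0$ with the following property. Fix $n\ge2$,
$L,\ell,\Delta,\epsilon>0$ and $\delta\ge0$, and let $d$ be a sufficiently large
multiple of $n$. In each case below there are a regularizer, a point $W^0$ and
random losses that satisfy Assumptions 1 and 2, such that every protocol with at
most $e^{\sqrt d}$ queries obeys this alternative with probability at least
$9/10$: either its output is not an $(\epsilon,\delta)$-FOSP, or at least $3n/4$
clients are each selected at least $cN-1$ times.
\begin{enumerate}
\item[(a)] The attention is soft, all pairs share one potential, and
$N=\mu\Delta/\epsilon^2$. If $\ell\le2L/(n-1)$, the problem may be taken of the
form \eqref{eq:obj}, with either $A(t)=t$ or $A(t)=1-e^{-t/\sigma}$ and suitable
$\lambda,\sigma$.
\item[(b)] The attention is hard, and $N=\Delta\min\{1/\delta,\ L/\epsilon^2\}$.
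\end{enumerate}
\end{restatable}

\mypara{Remark.} Suppose a protocol succeeds with probability $3/4$ on every
instance. Once $N$ exceeds a universal constant, it makes $\Omega(nN)$ selections
in expectation on some instance. Part (a) therefore matches
Theorem~\ref{thm:upper}(a). Since soft attention is a special case of
\eqref{eq:general}, the larger of the two bounds matches
Theorem~\ref{thm:upper}(b).

The proof uses the nonconvex chain and random rotations of Carmon et al.\
\cite{carmon}. We split the chain into odd and even links, as in
\cite{arjevani,lu}. Communication bounds governed by the coupling strength are
known for strongly convex PFL \cite{hanzely} and for saddle problems \cite{luo};
those works count rounds. Here every client receives its own chain, which it
shares with $m$ helpers. A pair curvature of size $b$ couples the client to its
helpers with strength $b\sqrt m$. The losses can offset this curvature as long as
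$mb=\mathcal O(L)$. Optimizing over $m<n$ and $b=\mathcal O(\ell)$ produces the
three terms of \eqref{eq:mu}.

\section{Conclusion}

We determined the number of client selections needed for stationarity in PFL with
pairwise attention. Smooth attention allows a saving of $\sqrt n$ over gradient
descent. The saving shrinks with the square root of the sharpness, and it
vanishes in the worst case when a hard choice of collaborators must be exact.

The guarantees concern \textsc{FedAME}. They do not cover the row-normalized
update implemented in \textsc{FedACS}, and we report no experiments. For large
$\kappa$ and for hard attention, our lower bounds use attention applied
coordinate by coordinate. It remains open whether these two regimes become
cheaper when the weights depend only on the Euclidean distance or the cosine of
the full models.

\appendix
\section*{Appendix}
\section{Missing Proofs}

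\subsection{Verification of (E1)--(E4)}\label{app:ex}

If $\nabla\psi$ is $b$-Lipschitz, then $(x,y)\mapsto\psi(x-y)$ has a
$2b$-Lipschitz gradient. If $\nabla\rho$ is $\ell$-Lipschitz, then
$\rho-\frac\ell2\|\cdot\|^2$ is concave.

For (E1), up to an additive constant in $\fl$, the pair potential is $\psi(x-y)$
with $\psi(x)=2\lambda A(\|x\|^2)$. At $w_2=\dots=w_n=0$ we have
$\lambda\nabla_{w_1}\mR=(n-1)\nabla\psi(w_1)$. So $\nabla\psi$ is
$L/(n-1)$-Lipschitz, and we take $a_{ij}=\ell=2L/(n-1)$.

For (E2), the potential is $\frac{c_{ij}}2\|x-y\|^2$ with
$c_{ij}=2\lambda(s_{ij}+s_{ji})$. The same test gives $\sum_{j\ne i}c_{ij}\le L$,
and we take $a_{ij}=2c_{ij}$.

For (E3), concavity makes the potential an infimum of functions
$2\lambda s\|x-y\|^2+\text{const}$ with $0\le s\le L/(4\lambda n)$. Each has
Hessian at most $2L/n$. An infimum of concave functions is concave, so
$a_{ij}=2L/n$ works.

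For (E4), the map $x\mapsto x/\sqrt{\omega^2+\|x\|^2}$ has norm at most $1$. Its
first two derivatives are $\mathcal O(1/\omega)$ and $\mathcal O(1/\omega^2)$.
Hence $\max\{c,0\}\nabla c$ is $\mathcal O(1/\omega^2)$-Lipschitz, and we take
$a_{ij}=\ell=\mathcal O(\lambda/(n\omega^2))$.

\subsection{Proof of Theorem~\ref{thm:upper}}

\upperthm*

\begin{proof}
We may replace $a_{ij}$ by $\min\{a_{ij},\ell\}$, so assume $a_{ij}\le\ell$. Each
iterate takes finitely many values, so all expectations below exist. Note that
$W^k$ is determined before the random choices of round $k$.

Let $e_j^k$ be the matrix whose $i$-th column is
$\hat g^k_{ij}-g^{S^k}_{ij}(W^k)$ for $i\ne j$, and zero for $i=j$. Put
\[
E^k=\sum_je_j^k,\qquad G^k=\nabla\fl(W^k;S^k),\qquad
D^k=W^k-W^{k-1}=-\beta(G^{k-1}+E^{k-1}).
\]
Let $d_j^k$ be the matrix with columns
$g^{S^{k-1}}_{ij}(W^k)-g^{S^{k-1}}_{ij}(W^{k-1})$ for $i\ne j$, and zero for
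$i=j$. Put $V^k=\sum_j\|d_j^k\|^2$.

\mypara{Step 1: the estimation error.} We have $e_j^0=0$, and $e_j^k=0$ after a
full round. In an ordinary round, \eqref{eq:est} gives $e_j^k=(1/p-1)d_j^k$ if $j$
is selected, and $e_j^k=e_j^{k-1}-d_j^k$ otherwise.

Condition on the past and on round $k$ being ordinary. The matrices
$e_1^k,\dots,e_n^k$ are then independent, with means $(1-p)e_j^{k-1}$. Taking
full expectations, for $j\ne j'$ we get
\[
\E\ip{e_j^k}{e_{j'}^k}=(1-q)(1-p)^2\,\E\ip{e_j^{k-1}}{e_{j'}^{k-1}}=0
\]
by induction. Hence $\E\|E^k\|^2=\sum_j\E\|e_j^k\|^2$. Under the same
conditioning, the second moment of $e_j^k$ is
\[
(1-p)\|e_j^{k-1}-d_j^k\|^2+\frac{(1-p)^2}p\|d_j^k\|^2
\le\Big(1-\frac p2\Big)\|e_j^{k-1}\|^2+\frac{3(1-p)}p\|d_j^k\|^2 ,
\]
where we used $\|e-d\|^2\le(1+\frac p2)\|e\|^2+(1+\frac2p)\|d\|^2$. The bound is
trivial in a full round. Summing over $j$ and $k$ gives, for every $K$,
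\begin{equation}\label{eq:err}
\sum_{k=0}^K\E\|E^k\|^2\le\frac{6(1-p)}{p^2}\sum_{k=1}^K\E V^k .
\end{equation}

\mypara{Step 2: descent.} Fix $k$ and write $\rho_{ij}=\rho_{ij}^{S^{k-1}}$,
$z_{ij}=(w_i^{k-1},w_j^{k-1})$ and $z'_{ij}=(w_i^k,w_j^k)$. The function
$h_{ij}=\frac{a_{ij}}2\|\cdot\|^2-\rho_{ij}$ is convex, so
\[
B_{ij}:=h_{ij}(z'_{ij})-h_{ij}(z_{ij})-\ip{\nabla h_{ij}(z_{ij})}{z'_{ij}-z_{ij}}\ge0 .
\]
By the definition of $h_{ij}$,
\[
\rho_{ij}(z'_{ij})=\rho_{ij}(z_{ij})+\ip{\nabla\rho_{ij}(z_{ij})}{z'_{ij}-z_{ij}}
+\frac{a_{ij}}2\|z'_{ij}-z_{ij}\|^2-B_{ij}.
\]
Assumption~2 gives
\begin{equation}\label{eq:rows}
\sum_{i<j}a_{ij}\|z'_{ij}-z_{ij}\|^2\le2L\|D^k\|^2 .
\end{equation}
Together with the smoothness of the losses, this yields
\[
\fl(W^k;S^{k-1})\le\fl(W^{k-1};S^{k-1})+\ip{G^{k-1}}{D^k}
+\frac{3L}2\|D^k\|^2-\sum_{i<j}B_{ij}.
\]
Since $1/(2\beta)=3L$, we have
$\ip{G^{k-1}}{D^k}=\frac\beta2(\|E^{k-1}\|^2-\|G^{k-1}\|^2)-3L\|D^k\|^2$. With
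$\Gamma^k=\frac{3L}2\|D^k\|^2+\sum_{i<j}B_{ij}\ge0$, we obtain
\begin{equation}\label{eq:descent}
\fl(W^k;S^{k-1})\le\fl(W^{k-1};S^{k-1})-\frac\beta2\|G^{k-1}\|^2
+\frac\beta2\|E^{k-1}\|^2-\Gamma^k .
\end{equation}

\mypara{Step 3: the descent pays for the error.} We have
$V^k=\sum_{i<j}\|\nabla\rho_{ij}(z'_{ij})-\nabla\rho_{ij}(z_{ij})\|^2$. Lipschitz
continuity gives the first bound
\[
V^k\le\ell^2n\|D^k\|^2\le\frac{4\ell^2n}{L}\,\Gamma^k .
\]
For the second, recall that a convex $h$ with an $M$-Lipschitz gradient satisfies
$\|\nabla h(z')-\nabla h(z)\|^2\le2M\big(h(z')-h(z)-\ip{\nabla h(z)}{z'-z}\big)$
\cite[Theorem 2.1.5]{nesterov}. Apply this to $h_{ij}$ with $M=2\ell$. Expand the
square using $\nabla\rho_{ij}(z)=a_{ij}z-\nabla h_{ij}(z)$. The cross term is
nonpositive because $\nabla h_{ij}$ is monotone, so
\[
\|\nabla\rho_{ij}(z'_{ij})-\nabla\rho_{ij}(z_{ij})\|^2
\le a_{ij}^2\|z'_{ij}-z_{ij}\|^2+4\ell B_{ij}.
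\]
By $a_{ij}\le\ell$ and \eqref{eq:rows}, it follows that $V^k\le4\ell\,\Gamma^k$.

If $p<1$, then $\mu^2=\min\{\ell^2n,\ell L\}$, and the two bounds give
$V^k\le(4\mu^2/L)\Gamma^k=p^2L\Gamma^k$. If $p=1$, the right side of
\eqref{eq:err} is zero. In both cases,
\begin{equation}\label{eq:absorb}
\frac\beta2\sum_{k=0}^{K}\E\|E^k\|^2\le\frac12\sum_{k=1}^K\E\Gamma^k .
\end{equation}

\mypara{Step 4: summation.} Let $\phi^k=\fl(W^k;S^{k-1})-\fl(W^k)\ge0$. A full
round removes this gap and an ordinary round keeps it. Thus
\[
\E\fl(W^k;S^k)=\E\fl(W^k;S^{k-1})-q\E\phi^k,\qquad
\E\big[\fl(W^k;S^k)-\fl(W^k)\big]=(1-q)\E\phi^k .
\]
Sum \eqref{eq:descent} over $k$. Using \eqref{eq:absorb},
$\fl(W^0;S^0)=\fl(W^0)$ and $\fl(W^K;S^K)\ge\inf\fl$, we get
\[
\frac1{12L}\sum_{k=0}^{K-1}\E\|G^k\|^2+q\sum_{k=1}^K\E\phi^k\le\Delta .
\]
Letting $K\to\infty$ proves both series bounds. In particular
$\sum_k\|G^k\|^2<\infty$ almost surely, so $G^k\to0$ almost surely.

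For the stated $K$, Markov's inequality gives
$\Pr(\|G^{\hat k}\|>\epsilon)\le12L\Delta/(K\epsilon^2)\le1/8$. The gap at the
output is zero if the attention is soft or if $q=1$. Otherwise it exceeds
$\delta$ with probability at most $\Delta/(qK\delta)=1/8$. Finally, each client
is selected at most $2+\min\{1,p+q\}K$ times in expectation. This proves (a) and
(b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\lowerthm*

We build one family of smooth instances, analyze it in three lemmas, and choose
its parameters at the end. Notation introduced here is local to this subsection.

\mypara{The chain.} Following \cite{carmon}, let
\[
\Psi(t)=\begin{cases}0&t\le1/2,\\ \exp\big(1-(2t-1)^{-2}\big)&t>1/2,\end{cases}
\qquad \Phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}\,ds .
\]
For $\xi\in\R^T$, with $\xi_0=1$, the $k$-th \emph{link} is
$\Psi(-\xi_{k-1})\Phi(-\xi_k)-\Psi(\xi_{k-1})\Phi(\xi_k)$, for $1\le k\le T$. Let
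$f^{\rm o}$ and $f^{\rm e}$ be the sums of the odd and of the even links. They
have three properties.
\begin{enumerate}
\item[(C1)] Link $k\ge2$ vanishes wherever $|\xi_{k-1}|\le1/2$.
\item[(C2)] Every partial derivative of every link is nonpositive, since $\Psi$
and $\Phi$ are nonnegative and nondecreasing.
\item[(C3)] If $|\xi_T|<1$, then $\|\nabla(f^{\rm o}+f^{\rm e})(\xi)\|\ge1$.
Indeed, take the first $k$ with $|\xi_k|<1$. The $\xi_k$-derivative of link $k$
is $-\Psi(|\xi_{k-1}|)\Phi'(\xi_k)\le-1$, and (C2) applies to the other links.
\end{enumerate}

Let $U=[u_1,\dots,u_T]$ have orthonormal columns. Fix a smooth $\chi$ that equals
$1$ on $[0,2]$ and $0$ on $[3,\infty)$. For $f\in\{f^{\rm o},f^{\rm e}\}$ and
$r\ge T$, put $G(y)=f(U^\top y)$ and $\tilde G(y)=\chi(\|y\|/r)G(y)$.

The functions $\Psi,\Phi$, their first two derivatives, $t\Psi'(t)$ and
$t\Phi'(t)$ are all bounded. Each coordinate occurs in at most two links. Hence
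$|G|$ and $|\ip{\nabla G(y)}y|$ are $\mathcal O(T)$,
$\|\nabla G\|=\mathcal O(\sqrt T)$, and $\nabla^2G$ has operator norm
$\mathcal O(1)$. The first two derivatives of the cutoff are $\mathcal O(1/r)$
and $\mathcal O(1/r^2)$, and they vanish for $\|y\|\ge3r$. By the product rule
there is a universal $\theta\in(0,1)$ such that
\begin{equation}\label{eq:theta}
\theta\nabla G\text{ and }\theta\nabla\tilde G\text{ are $\tfrac14$-Lipschitz},
\qquad \theta|\tilde G|\le\frac T4,\qquad
\theta|\ip{\nabla\tilde G(y)}y|\le\frac T4 .
\end{equation}

\mypara{The regularizer.} Take $0<a\le b$ and an integer $m\ge1$ with
\begin{equation}\label{eq:small}
na\le L/48,\qquad mb\le L/48 .
\end{equation}
Partition the clients into groups of size at least $m+1$. Within a group let
$\rho_{ij}(x,y)=\sum_{l=1}^d\psi(x_l-y_l)$, and across groups let $\rho_{ij}=0$.
The function $\psi$ is even, vanishes at $0$, and is of one of two types.
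\begin{itemize}
\item \emph{Quadratic}, with sign $s=1$. Here $\psi(t)=bt^2/2$, $a=b$, $m=n-1$,
and there is one group.
\item \emph{Threshold}, with sign $s=-1$. Here
$\psi'(t)=\min\{at,\,b(\sigma-t)_+\}$ for $t\ge0$. With $t_0=b\sigma/(a+b)$, the
second derivative is $a$ for $|t|<t_0$, is $-b$ for $t_0<|t|<\sigma$, and is $0$
for $|t|>\sigma$.
\end{itemize}
Set
\begin{equation}\label{eq:params}
\nu=b\sqrt m,\quad
T=\Big\lfloor\frac{\theta^2\nu\Delta}{900\epsilon^2}\Big\rfloor,\quad
\eta=\frac{2\epsilon}{\sqrt n},\quad
\gamma=\frac{15\eta}{\theta\nu},\quad
r=m+\frac{8T}\theta .
\end{equation}
For the threshold type take $\sigma=16\gamma r(a+b)/a$. We will show that most
clients need $T/2$ selections, so we may assume $T\ge1$. Note that
$\nu\le mb\le L/48$ and $n\nu\gamma^2T\le\Delta$.

\mypara{The losses.} Split the $d$ coordinates into $n$ blocks of size $d/n$. The
regularizer is a sum over blocks, and each loss will be one too. We describe
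block $j$. Client $j$ is its \emph{center}. Choose a set $H$ of $m$ other members
of its group as \emph{helpers}, and call the remaining clients \emph{idle}.

For the quadratic type, $W^0$ is zero. For the threshold type, every entry of
$w_i^0$ in this block is $0$ for the center, $(t_0+\sigma)/2$ for a helper, and
$3\sigma$ for an idle client. Let $Z=[z_1,\dots,z_n]$ be block $j$ of $W-W^0$.
Let $R(Z)$ be the part of the regularizer in this block.

Put $v_j=1$, $v_h=s/\sqrt m$ for $h\in H$, and $v_i=0$ for idle $i$, so that
$\sum_iv_i^2=2$. For non-idle $i$ let $y_i=z_i/(\gamma v_i)$, and write $x=y_j$.
Put $c_j=\nu-smb$, $c_h=\nu-sb$, and $c_i=0$ for idle $i$.

Draw a uniformly random orthonormal frame $U\in\R^{(d/n)\times T}$, independently
for each block. Build $G_i$ and $\tilde G_i$ from $f^{\rm o}$ for the center, and
from $f^{\rm e}$ for the helpers. The contribution of this block to $F_i$ is
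\begin{equation}\label{eq:loss}
-\ip{\nabla_{z_i}R(0)}{z_i}+\frac{c_i}2\|z_i\|^2+\frac L4\,p_i^2
+\theta\nu\gamma^2v_i^2\,\tilde G_i(y_i),\qquad
p_i=\big(\|z_i\|-\gamma r|v_i|\big)_+ .
\end{equation}
The last term is omitted for idle clients. The part of $\fl$ in this block is
then $R(0)+J(Z)$, where $J=Q+P+C$ and
\begin{gather*}
Q(Z)=R(Z)-R(0)-\ip{\nabla R(0)}Z+\sum_i\frac{c_i}2\|z_i\|^2,\\
P(Z)=\frac L4\sum_ip_i^2,\qquad
C(Z)=\theta\nu\gamma^2\sum_{i\in H\cup\{j\}}v_i^2\,\tilde G_i(y_i).
\end{gather*}
By \eqref{eq:theta},
\begin{equation}\label{eq:C}
|C(Z)|\le\nu\gamma^2T/2,\qquad |\ip{\nabla C(Z)}Z|\le\nu\gamma^2T/2 .
\end{equation}
Also $\|Z\|\le(\sum_ip_i^2)^{1/2}+\sqrt2\gamma r$, so
\begin{equation}\label{eq:far}
\sum_ip_i^2\ge\tfrac25\|Z\|^2\qquad\text{whenever }\|Z\|\ge4\gamma r .
\end{equation}

\begin{lemma}\label{lem:valid}
For all $Z$ we have $\|\nabla Q(Z)\|\le\frac L8\|Z\|$. For $\|Z\|\le4\gamma r$,
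\begin{equation}\label{eq:Q}
Q(Z)=\frac{\nu\gamma^2}{2m}\sum_{h\in H}\|y_h-x\|^2
+\frac{a\gamma^2}{2m}\sum_{\{h,h'\}\subseteq H}\|y_h-y_{h'}\|^2+Q_0,
\end{equation}
where $Q_0$ is a nonnegative quadratic form in the idle columns. The instance
satisfies Assumption~1.
\end{lemma}

\begin{proof}
Let $t$ be the initial difference of an interacting pair in one coordinate. For a
center--helper pair, $|\psi'(t+t')-\psi'(t)|\le b|t'|$ for all $t'$. For every
other pair the same bound holds with $a$ in place of $b$. Indeed, either $t=0$
and $|\psi'(t')|\le a|t'|$, or $|t|\ge2\sigma$. In the latter case the difference
vanishes unless $|t'|\ge\sigma$, and it is always at most $a\sigma$.

Thus each row of $\nabla R(Z)-\nabla R(0)$ is the corresponding row of $Z$
multiplied by a symmetric Laplacian matrix whose signed weights obey these
bounds. That matrix has norm at most $2(mb+na)$. Since $|c_i|\le2mb$,
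\eqref{eq:small} gives
$\|\nabla Q(Z)\|\le(4mb+2na)\|Z\|\le\frac L8\|Z\|$.

Now let $\|Z\|\le4\gamma r$. For the threshold type, each difference moves by at
most $8\gamma r=(\sigma-t_0)/2\le t_0$, so it stays in one quadratic piece of
$\psi$. For both types the curvature is $sb$ on center--helper pairs. It is $a$
on helper--helper pairs and on interacting idle pairs, and $0$ on the others. The
center--helper terms and the terms with $c_i$ add up to
\[
\frac\nu2\Big(\|z_j\|^2+\sum_h\|z_h\|^2\Big)-sb\sum_h\ip{z_j}{z_h}.
\]
Substituting $z_j=\gamma x$ and $z_h=s\gamma y_h/\sqrt m$, and using
$b/\sqrt m=\nu/m$, gives \eqref{eq:Q}.

The number $p_i$ is the distance from $z_i$ to a ball, so $\frac L4p_i^2$ has an
$\frac L2$-Lipschitz gradient. The gradient of \eqref{eq:loss} is therefore
Lipschitz with constant $2mb+L/2+\nu/4\le L$. The blocks use disjoint
coordinates, so $\nabla F_i$ is $L$-Lipschitz.

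Finally, $Q+P\ge0$ everywhere. For $\|Z\|\le4\gamma r$ this follows from
\eqref{eq:Q}. Otherwise \eqref{eq:far} gives
$P\ge\frac L{10}\|Z\|^2\ge\frac L{16}\|Z\|^2\ge|Q|$. By \eqref{eq:C},
$J(0)-\inf J\le\nu\gamma^2T$. The sum over the $n$ blocks is at most $\Delta$.
\end{proof}

\begin{lemma}\label{lem:end}
If $\|\nabla J(Z)\|\le\eta$, then $\|x\|<2r$ and $|\ip{u_T}x|\ge1$.
\end{lemma}

\begin{proof}
\emph{Localization.} We have
\[
\ip{\nabla P(Z)}Z=\frac L2\sum_ip_i^2+\frac{L\gamma r}2\sum_i|v_i|p_i .
\]
Suppose $\|Z\|\ge4\gamma r$. Then \eqref{eq:C}, \eqref{eq:far} and
Lemma~\ref{lem:valid} give
$\ip{\nabla J}Z\ge\frac{3L}{40}\|Z\|^2-\nu\gamma^2T/2$. Hence
\[
\|\nabla J\|\ge\frac3{10}L\gamma r-\frac{\nu\gamma T}{8r}>\nu\gamma>\eta,
\]
a contradiction. So $\|Z\|<4\gamma r$, and $\ip{\nabla Q}Z=2Q\ge0$. It follows
that $\ip{\nabla P}Z\le4\gamma r\eta+\nu\gamma^2T/2$, and therefore
\begin{equation}\label{eq:P}
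\sum_i|v_i|\,\|\nabla_{z_i}P\|=\frac L2\sum_i|v_i|p_i
\le4\eta+\frac{\nu\gamma T}{2r}\le5\eta .
\end{equation}
For non-idle $i$ this implies
$\|y_i\|\le r+p_i/(\gamma|v_i|)\le r+10\eta m/(L\gamma)<2r$. Thus
$\tilde G_i=G_i$ near $y_i$.

\emph{Residuals.} Write $G^{\rm o}$ for the center's function, $G^{\rm e}$ for
the helpers' function, and $\operatorname{avg}$ for the average over $h\in H$.
For non-idle $i$, let $\zeta_i=\nabla_{z_i}(Q+C)/(\nu\gamma v_i)$. By
\eqref{eq:Q},
\begin{align*}
\zeta_j&=x-\operatorname{avg}y_h+\theta\nabla G^{\rm o}(x),\\
\zeta_h&=y_h-x+\frac a\nu\sum_{h'\in H}(y_h-y_{h'})+\theta\nabla G^{\rm e}(y_h).
\end{align*}
Cauchy--Schwarz and \eqref{eq:P} give
\[
E:=\|\zeta_j\|+\operatorname{avg}\|\zeta_h\|
=\frac1{\nu\gamma}\sum_i|v_i|\,\|\nabla_{z_i}(J-P)\|
\le\frac{(\sqrt2+5)\eta}{\nu\gamma}<\frac\theta2 .
\]
The quadratic terms cancel in $\zeta_j+\operatorname{avg}\zeta_h$, so
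\begin{equation}\label{eq:sum}
\theta\,\|\nabla G^{\rm o}(x)+\operatorname{avg}\nabla G^{\rm e}(y_h)\|\le E .
\end{equation}
By (C2), the two vectors in \eqref{eq:sum} have a nonnegative inner product.
Hence also $\theta\|\operatorname{avg}\nabla G^{\rm e}(y_h)\|\le E$.

\emph{The helpers are close to the center.} Let
$\Lambda=\operatorname{avg}\|y_h-x\|$. Two applications of the Lipschitz bound in
\eqref{eq:theta} give
\[
\theta\operatorname{avg}\|\nabla G^{\rm e}(y_h)\|
\le\theta\|\nabla G^{\rm e}(x)\|+\Lambda/4\le E+\Lambda/2 .
\]
Let $o_h=(y_h-x)/\|y_h-x\|$, with $o_h=0$ if $y_h=x$. These are subgradients of
the convex function $\|\cdot-x\|$, so
\[
\sum_{h,h'}\ip{y_h-y_{h'}}{o_h}=\frac12\sum_{h,h'}\ip{y_h-y_{h'}}{o_h-o_{h'}}\ge0 .
\]
Consequently
$E\ge\operatorname{avg}\ip{\zeta_h}{o_h}\ge\Lambda-(E+\Lambda/2)$, that is,
$\Lambda\le4E$. Now \eqref{eq:sum} yields
\[
\theta\|\nabla G^{\rm o}(x)+\nabla G^{\rm e}(x)\|\le E+\Lambda/4\le2E<\theta .
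\]
By (C3), $|\ip{u_T}x|\ge1$.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $d$ be sufficiently large, and consider a protocol with at most
$M=\lfloor e^{\sqrt d}\rfloor$ queries. With probability at least $9/10$, either
its output has $\|\nabla\fl\|>\epsilon$, or at least $3n/4$ clients are each
selected at least $T/2$ times.
\end{lemma}

\begin{proof}
Fix a block $j$. Condition on the seed and on the frames of the other blocks.
Suppose client $j$ has been selected $k$ times up to and including a given query.
The \emph{stage} of that query is $2k-1$ if it goes to $j$, and $2k$ otherwise.
The output has stage $2k$, where $k$ is the final count. Stages never decrease.

Consider a simulated run, limited to $M$ queries, in which a query of stage
$\tau$ is answered after deleting from block $j$ all links with index above
$\tau$. In this run, the event that a given query has stage $\tau$ is determined
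by $u_1,\dots,u_\tau$. On that event, so is the query itself. The same is true of
the output.

To a query of a non-idle client $i$, associate its vector $y=y_i$ in block $j$.
To the output, associate $y=x$. Call a query or output of stage $\tau$
\emph{bad} if $\|y\|\le3r$ and $|\ip{u_l}y|\ge1/2$ for some $l>\tau$.

Given $u_1,\dots,u_\tau$, each later $u_l$ is uniform on the unit sphere of a
space of dimension at least $d/n-T$. A uniform unit vector $u\in\R^D$ satisfies
$\Pr(|\ip u{u'}|\ge t)\le2e^{-Dt^2/2}$ for each fixed unit vector $u'$
\cite[Lemma 2.2]{ball}. So the simulated run contains a bad query or output with
probability at most
\[
2(M+1)T\exp\Big(-\frac{d/n-T}{72r^2}\Big).
\]
This is at most $1/(10n)$ for large $d$, because $T$ and $r$ do not depend on $d$.

Suppose nothing is bad. The center is queried at odd stages and holds odd links.
The helpers are queried at even stages and hold even links. So at stage $\tau$,
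every deleted link of the queried client has index at least $\tau+2$. If
$\|y\|\le3r$, these links vanish near $y$ by (C1). If $\|y\|>3r$, the cutoff
vanishes near $y$. All simulated answers are therefore correct, and the real run
equals the simulated one.

If, in addition, the output has gradient norm at most $\eta$ in block $j$, then
Lemma~\ref{lem:end} gives $\|x\|<2r$ and $|\ip{u_T}x|\ge1$. The output is not
bad, so its stage satisfies $2k\ge T$.

By a union bound, this implication holds for all $n$ blocks with probability at
least $9/10$. A point with $\|\nabla\fl\|\le\epsilon$ has at most
$\epsilon^2/\eta^2=n/4$ blocks with gradient norm above $\eta$. The centers of
the other blocks are the required clients.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:hide} and \eqref{eq:params}, reaching gradient norm $\epsilon$
requires at least $\theta^2\nu\Delta/(1800\epsilon^2)-1$ selections of each of
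$3n/4$ clients. It remains to choose the parameters.

\mypara{Part (a), arbitrary $\ell$.} Use the threshold type with one group and
\[
b=\min\Big\{\frac\ell2,\frac L{48}\Big\},\qquad
a=\min\Big\{b,\frac L{48n}\Big\},\qquad
m=\min\Big\{n-1,\Big\lfloor\frac L{48b}\Big\rfloor\Big\}.
\]
Then \eqref{eq:small} holds. Each $\nabla\rho_{ij}$ is Lipschitz with constant
$2b\le\ell$. Since $\psi(t)-at^2/2$ is concave, Assumption~2 holds with
$a_{ij}=2a$. Finally,
\[
\nu=b\sqrt m\ge\min\big\{b\sqrt{n/2},\ \sqrt{bL/96}\big\}\ge\mu/68 .
\]

\mypara{Part (a), problem \eqref{eq:obj}.} Let $\ell\le2L/(n-1)$. Use the
quadratic type with $a=b=\min\{\ell/2,L/(48n)\}\ge\ell/192$. This is
\eqref{eq:obj} with $A(t)=t$. It satisfies \eqref{eq:small} and Assumption~2, and
$\nu=b\sqrt{n-1}\ge\mu/272$.

For the negative exponential, take the losses of this quadratic instance, built
for accuracy $2\epsilon$ and gap $\Delta/2$. Replace the pair potential by
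$\frac{b\sigma}2\big(1-e^{-\|x-y\|^2/\sigma}\big)$. Its Hessian with respect to
$x-y$ has norm at most $b$, so Assumption~2 still holds. By \eqref{eq:loss} and
\eqref{eq:theta}, there is a constant $C'$, independent of $\sigma$ and of the
frames, such that
\[
\sum_iF_i(w_i)\ge\frac L8\|W\|^2-C',\qquad
\sum_i\ip{\nabla F_i(w_i)}{w_i}\ge\frac L4\|W\|^2-C' .
\]
The new regularizer is nonnegative and satisfies $\ip{\nabla\mR(W)}W\ge0$. Hence
all $\epsilon$-FOSPs of the new objective, and all points with value at most that
at $W^0=0$, lie in a ball independent of $\sigma$ and of the frames.

On this ball the new regularizer and its gradient converge uniformly to the
quadratic ones as $\sigma\to\infty$. For large $\sigma$, the new gap is therefore
at most $\Delta$, and every new $\epsilon$-FOSP is a $2\epsilon$-FOSP of the
quadratic instance. The losses are unchanged, so Lemma~\ref{lem:hide} applies.

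\mypara{Part (b).} Use the threshold type, built for accuracy $2\epsilon$, with
groups of size two or three and
\[
m=1,\qquad b=\min\Big\{\frac L{48},\frac{\epsilon^2}{12\delta}\Big\},\qquad
a=\min\Big\{b,\frac\ell2,\frac L{48n}\Big\}.
\]
We write this objective in the form \eqref{eq:general}. The weight
$\alpha(t)=\psi'(t)/t$, with $\alpha(0)=a$, is nonincreasing on $[0,\infty)$ and
takes values in $[0,a]$. So $u\mapsto\psi(\sqrt u)$ is concave, and
\[
\psi(t)=\min_{t'\in[0,\sigma]}\psi_{t'}(t),\qquad
\psi_{t'}(t)=\psi(t')+\frac{\alpha(t')}2\,(t^2-t'^2).
\]
The minimum is attained at $t'=\min\{|t|,\sigma\}$. Let a pattern $S$ assign one
value $t'$ to each interacting pair and each coordinate, and let $\rho^S_{ij}$ be
the sum of the corresponding functions $\psi_{t'}(x_l-y_l)$. These quadratics
satisfy Assumption~2 with $a_{ij}=2a\le\ell$.

Fix $S$. The function $\fl(\cdot\,;S)-\fl$ is nonnegative. Its gradient is
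$6b$-Lipschitz, because $(\psi_{t'}-\psi)'$ is $2b$-Lipschitz and the Laplacian
of a complete graph on at most three vertices has norm at most $3$. A gradient
step of size $1/(6b)$ cannot make this function negative, so
\[
\|\nabla\fl(W;S)-\nabla\fl(W)\|^2\le12b\,\big(\fl(W;S)-\fl(W)\big).
\]
Since $12b\delta\le\epsilon^2$, every $(\epsilon,\delta)$-FOSP satisfies
$\|\nabla\fl(W)\|\le2\epsilon$. Lemma~\ref{lem:hide} now applies with $\nu=b$,
and $b/\epsilon^2\ge\frac1{48}\min\{1/\delta,L/\epsilon^2\}$. This proves (b).
\end{proof}

\end{document}
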